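# Quickest Change Detection with Learned Post-Change Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks how many post-change training samples the cumulative sum (CUSUM) and Shiryaev-Roberts (SR) procedures need. A post-change model is learned from $m$ samples and then used with threshold $A$. Misleading training sets are exponentially rare in $m$, but they can cause delays polynomial in $A$, so the average detection delay (ADD) is decided on the scale $m=c\log A$. For any compact class of post-change distributions in a regular exponential family, we determine the smallest worst-case ratio of the ADD to its value with the true model. The minimum is over all learning rules, including those with outputs outside the family. The answer is the same for both procedures and has three regimes, separated by explicit constants $c_0\le c^*$. Below $c_0$ the ratio is $A^{1-c/c_0+o(1)}$. Between $c_0$ and $c^*$ it tends, for all but countably many $c$, to a constant greater than one that is given by convex programming. Above $c^*$ it tends to one. We evaluate $c^*$ in closed form for Gaussian mean and correlation changes. For a mean shift of unknown sign, maximum likelihood needs at least twelve times as many samples as the best rule.

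## I. Introduction

A change detector watches a data stream and raises an alarm when its distribution appears to have changed. It is judged by its average detection delay (ADD), and by its average run length (ARL) to false alarm or its probability of false alarm (PFA). When both distributions are known, the standard detectors are the CUSUM procedure [2] and the SR procedure [3], [4]. With threshold $A$, they have ARL at least $A$ and delay asymptotic to $(\log A)/D_{10}$, where $D_{10}$ is the Kullback-Leibler (KL) divergence of the post-change from the pre-change distribution. To first order, no detector with this ARL has a smaller worst-case delay [5].

Methods for an unknown post-change distribution fall into two groups. The first group keeps learning from the monitored stream [6]–[9]. In parametric problems such methods are first-order optimal without training, although an unknown real parameter adds a delay of order $\log\log A$ [7]. The second group fixes one model in advance and runs the classical scalar recursion. The model may be a least favorable distribution [10], [11], or the best member of a function class [12]. Wu and Yang [1] showed that a fixed mismatched model preserves the false alarm guarantees and replaces $D_{10}$ by $D_{10}-\tilde D_{11}$ when this difference is positive. Here $\tilde D_{11}$ is the KL divergence of the true distribution from the model. They name limited training data as a cause of mismatch, but they treat the model as given.

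The closest work on choosing the model from training data is that of Xie, Liang and Veeravalli [13]. They take the least favorable distribution in a Wasserstein ball that contains the true distribution with high probability. A guarantee of this kind does not control the ADD, because the exceptional training sets can dominate the average. Large deviations of training sequences have been studied in classification [14], [15] and in offline change detection [16]. In particular, Boroumand and Guillén i Fàbregas [15] give upper and lower bounds on the training ratio at which a specific classifier attains the optimal error exponents. We know of no earlier determination of the training size needed by CUSUM or SR, and of no converse that covers all ways of learning their model.

In this paper we find the best ADD that a learned model can give with $c\log A$ training samples. Theorems 1 and 2 give matching upper and lower bounds in the logarithmic and polynomial regimes. Theorem 3 gives the critical size $c^*$ above which learning costs nothing to first order. Theorem 4 shows that, if the natural parameter space is all of $\mathbb R^d$, the cost above $c^*$ is a bounded number of observations.

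Several ingredients are borrowed. Polynomial run lengths under negative drift are classical [17]. Guarding against every distribution that could have produced the training set is the principle of [14]. The convex separation in Lemma 4 goes back to Kraft and Le Cam [18]. The heavy-tailed component of our models acts like the Shewhart limit in [19], and the use of Komlós' theorem for logarithmic objectives follows work such as [20].

## II. Problem Formulation

We write $a\wedge b=\min(a,b)$ and $a^+=\max(a,0)$. Unless stated otherwise, limits are taken as $A\to\infty$ with

$$m/\log A\to c\in(0,\infty).$$

### A. System Model

The change point $\theta\ge1$ has a fixed prior with finite mean $\bar\theta$. Given $\theta$, the observations $x_1,x_2,\dots$ are independent. They have a known law $P_0$ before $\theta$ and an unknown law $P_u$ from $\theta$ on. We assume that $P_0$ has no atoms. Discrete data are covered by attaching an independent uniform variable to each observation, which amounts to allowing randomization.

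The post-change laws belong to an exponential family,

$$L_u=\frac{dP_u}{dP_0}=e^{u\cdot T-\psi(u)},\qquad \psi(u)=\log E_0e^{u\cdot T},$$

where $E_u$ denotes expectation under $P_u$. The statistic $T$ takes values in $\mathbb R^d$ and is not concentrated on a hyperplane, and $\Theta=\{\psi<\infty\}$ is open. The parameter $u$ lies in a known nonempty compact set $U\subset\Theta\setminus\{0\}$, which need not be convex or connected. Let $D(v\|u)$ be the KL divergence of $P_v$ from $P_u$, and put $D_u=D(u\|0)$ and $D_{\min}=\min_UD_u$.

We use the following standard facts [21, Ch. 9]. The mean $\mu(u)=E_uT$ is a diffeomorphism from $\Theta$ onto the interior of the closed convex support of $T$. The convex conjugate $\psi^*$ is infinite outside that support. The map $u\mapsto L_u$ is continuous into $L^1(P_0)$. The rate function

$$I_u(t)=\psi^*(t)-u\cdot t+\psi(u)$$

is convex in $t$, is jointly lower semicontinuous, and vanishes only at $t=\mu(u)$. It satisfies $I_u(\mu(v))=D(v\|u)$, and it tends to infinity with $|t|$, uniformly on $U$.

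Let $p(u)=\inf\{s>0:u/s\in\Theta\}$. This function is continuous and positively homogeneous, and $\Theta=\{p<1\}$. Define

$$\sigma(u)=1-p(u)\in(0,1].$$

If $\Theta=\mathbb R^d$, then $\sigma\equiv1$. For $h\ge0$ and $0<r<\sigma(u)$, Hölder's inequality gives

$$E_uh^r\le\big(E_0L_u^{1/(1-r)}\big)^{1-r}(E_0h)^r.\tag{1}$$

The first factor is finite and continuous in $(u,r)$, because $u/(1-r)\in\Theta$.

### B. Detection Procedures

A *model* is a measurable function $\lambda\ge0$ with $E_0\lambda\le1$. It represents the likelihood ratio of an assumed post-change distribution, which may lie outside the family. Its *drift* under $P_u$ is $E_u\log\lambda\le D_u$, the quantity $D_{10}-\tilde D_{11}$ of [1].

The CUSUM and SR statistics start from $C_0=S_0=0$ and obey

$$C_n=\max(1,C_{n-1})\lambda(x_n),\qquad S_n=(1+S_{n-1})\lambda(x_n).$$

Each procedure stops when its statistic first reaches $A>1$. Let $N^C_u(\lambda,A)$ and $N^S_u(\lambda,A)$ be the mean stopping times when every observation has law $P_u$. Both are nonincreasing in $\lambda$. Since $C_n\le S_n$, we have $N^S_u\le N^C_u$.

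### C. Detection Procedures with Learned Models

Before monitoring begins, we receive independent samples $y_1,\dots,y_m$ from $P_u$, independent of $\theta$ and of the stream. Probability and expectation over them are written $\mathbb P_u$ and $\mathbb E_u$. A *learner* is any measurable, possibly randomized, rule that maps them to a model $\hat\lambda$. It may depend on $A$ and $U$.

Let $\tau$ be the stopping time of the procedure run with $\hat\lambda$ and threshold $A$. Let $\mathrm{ADD}_u=E[\tau-\theta\mid\tau\ge\theta]$, where the expectation includes the training data. The object of this paper is

$$J(A,m)=\inf_{\text{learners}}\ \sup_{u\in U}\frac{\mathrm{ADD}_u}{(\log A)/D_u}.$$

Every result below holds for both CUSUM and SR.

Put $\bar T=m^{-1}\sum_iT(y_i)$. If $u_A\to u$ in $U$ and $F$ is closed, then

$$\limsup\frac{\log\mathbb P_{u_A}(\bar T\in F)}{\log A}\le-c\min_{t\in F}I_u(t).\tag{2}$$

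For $u_A=u$ this is Cramér's upper bound [22, Cor. 6.1.6]. In general, Hölder's inequality gives $\mathbb P_{u_A}(B)\le e^{o(m)}\mathbb P_u(B)^{1-1/q}$ for every $q>1$, since $E_u(L_{u_A}/L_u)^q\to1$. Letting $q\to\infty$ proves (2).

## III. Impacts of the Model on ARL, PFA and Delay

### A. ARL and PFA

Before the change, $S_n-n$ is a supermartingale for every model. As in [1], optional stopping gives $\mathrm{ARL}\ge A$ and

$$P\Big(\max_{n<\theta}S_n\ge B\Big)\le\bar\theta/B\qquad(B>0).\tag{3}$$

Hence both procedures have $\mathrm{ARL}\ge A$ and $\mathrm{PFA}\le\bar\theta/A$ for every training set. Inequality (3) also reduces the ADD to mean stopping times.

**Lemma 1.** Let $\log A>\bar\theta$ and $A'=A/(1+\log A)$. For every learner and every $u\in U$,

$$\Big(1-\frac{\bar\theta}{\log A}\Big)\big(\mathbb E_uN^S_u(\hat\lambda,A')-1\big)\le\mathrm{ADD}_u\le\frac{\mathbb E_uN^C_u(\hat\lambda,A)}{1-\bar\theta/A}.$$

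*Proof.* We have $\mathrm{ADD}_u=E(\tau-\theta)^+/P(\tau\ge\theta)$. Both statistics dominate the CUSUM statistic started afresh at $x_\theta$. Together with (3), this gives the upper bound.

Let $S'_n$ be the SR statistic started afresh at $x_\theta$. On the event $\max_{n<\theta}S_n<\log A$, there is no false alarm, and $S_n\le(1+\log A)S'_n$ for $n\ge\theta$. Given the training data, this event is independent of $x_\theta,x_{\theta+1},\dots$. Applying (3) with $B=\log A$ gives the lower bound. ∎

Since $\log A'\sim\log A$, we rename $A'$ as $A$ when proving lower bounds.

### B. Delay

**Lemma 2.** Let $\lambda$ be a model and let $u\in U$.

(a) If $g=E_u\log\lambda>0$, then $N^C_u(\lambda,A)\le(\log A)/g+K/g^2$, where $K$ does not depend on $\lambda$, $u$ or $A$.

(b) If $E_u(\lambda\wedge M)^r\ge1+\delta$ with $r,\delta>0$ and $M\ge1$, then $N^C_u(\lambda,A)\le(MA)^r/\delta$.

*Proof.* (a) CUSUM stops no later than the random walk $\sum_i\log\lambda(x_i)$ exceeds $\log A$. By Lorden's inequality [23], the mean overshoot is at most $E_u[((\log\lambda)^+)^2]/g$. The numerator is uniformly bounded, by (1) with $r=\frac12\min_U\sigma$. Wald's identity gives the claim.

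(b) We may assume $\lambda\le M$. The process $Y_n=\max(1,C_n)^r$ satisfies $Y_{n+1}\ge Y_n\lambda(x_{n+1})^r$, so its conditional mean increments are at least $\delta$. Up to and including the stopping time, $Y_n\le(MA)^r$. Hence $\delta E(\tau\wedge n)\le(MA)^r$ for every $n$. ∎

Theorem 2 of [1] states that negative drift makes the ADD of CUSUM infinite. Its proof exchanges a minimum and an expectation, and the statement fails here. Indeed, every nonconstant $\lambda$ with $E_0\lambda=1$ satisfies (b) for large $r$ and $M$. The delay is polynomial in $A$, and a learner can accept such a delay if it occurs rarely enough.

**Lemma 3.** Let $\lambda$ and $\lambda_A$ be models and let $u\in U$.

(a) If $0<r\le1$ and $E_u(\lambda\wedge A)^r\le1+A^{-r}$, then $N^S_u(\lambda,A)\ge A^r/3$.

(b) If $r\ge1$ and $q=(E_u\lambda^r)^{1/r}<1$, then $N^S_u(\lambda,A)\ge(1-q)^rA^r/2$.

(c) Suppose that $\limsup N^S_u(\lambda_A,A)/\log A\le1/g$ along a sequence $A\to\infty$, where $g>0$. Then $\liminf E_u\log(\lambda_A+\eta)\ge g$ for every $\eta>0$.

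*Proof.* (a) Truncating $\lambda$ at $A$ does not change $\tau$. After truncation, and while $S_n<A$,

$$E[S_{n+1}^r\mid S_n]\le(1+S_n^r)(1+A^{-r})\le S_n^r+3.$$

If $E\tau<\infty$, optional stopping and Fatou's lemma give $A^r\le3E\tau$.

(b) Minkowski's inequality gives $ES_n^r\le(1-q)^{-r}$. Thus $P(\tau\le n)\le n/z$ with $z=(1-q)^rA^r$, and $E\tau\ge\sum_{n\ge0}(1-n/z)^+\ge z/2$.

(c) Suppose instead that $Z_i=\log(\lambda_A(x_i)+\eta)$ has mean at most $g'\in(0,g)$ along a subsequence. Its variance is bounded, by (1) and $Z_i\ge\log\eta$. Take $g''\in(g',g)$ and $n=\lfloor(\log A)/g''\rfloor$. Then

$$\max_{j\le n}\log S_j\le\log n+ng'+2\max_{j\le n}\Big|\sum_{i\le j}(Z_i-EZ_i)\Big|.$$

By Kolmogorov's inequality, the last term is $o(\log A)$ in probability. Hence $P(\tau>n)\to1$, which contradicts the hypothesis. ∎

## IV. ADD with Learned Models

Call a compact set $W\subset U$ *masking* if $P_0=\int P_u\,w(du)$ for some probability measure $w$ on $W$. Define

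$$R=\inf\Big\{\max_{u\in W}D(v\|u):\ v\in\Theta,\ W\text{ masking}\Big\},\qquad c_0=1/R.\tag{4}$$

If there is no masking set, then $R=\infty$ and $c_0=0$.

We always have $R>0$. For a masking set, convexity gives $D(v\|0)\le\max_WD(v\|u)$. If $R$ were zero, Pinsker's inequality would therefore put members of $\{P_u:u\in U\}$ arbitrarily close to $P_0$, contrary to compactness.

We treat the cases $c>c_0$ and $c<c_0$ separately. The next three lemmas serve both.

**Lemma 4.** (a) There is a model $H\ge1/3$ such that $E_uH^r=\infty$ whenever $u\in U$ and $r>\sigma(u)$. It also satisfies $\inf_UP_u(H\ge z)\ge z^{-1-o(1)}$ as $z\to\infty$.

(b) For every $t\in\mathbb R^d$ and $0<R'<R$, there are a model $\lambda^\circ$ and a number $\delta>0$ such that $E_u\log\lambda^\circ\ge\delta$ on $W=\{u\in U:I_u(t)\le R'\}$.

*Proof.* (a) We take $H=(1+H_1+H_2)/3$. Choose a set $B$ of positive probability on which $T$ is bounded, and split it into sets $B_j$, $j\ge1$, with $P_0(B_j)=2^{-j}P_0(B)$. Let $H_1$ be proportional to $\sum_j2^jj^{-2}\mathbf 1_{B_j}$, with $E_0H_1=1$. On $B$, the functions $L_u$, $u\in U$, are uniformly bounded away from zero. This gives the tail bound, and hence $E_uH^r=\infty$ for $r>1$. The case $p(u)=0$ is thus settled.

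Let $H_2=\sum_j2^{-j}L_{v_j}$, with $(v_j)$ dense in $\Theta$. Suppose $p(u)>0$ and $r>\sigma(u)$. For $s<1$ close to one, the point $v=su/p(u)$ lies in $\Theta$, and $p(u+rv)=p(u)+rs>1$. By continuity, $u+rv_j\notin\Theta$ for some $j$, which means that $E_uL_{v_j}^r=\infty$.

(b) We may assume that $W$ is nonempty. Then $W$ is compact, and $t$ lies in the closed convex support of $T$. For $0<s<1$, the point $(1-s)t+s\mu(0)$ is interior to that support, so it equals $\mu(v_s)$ for some $v_s\in\Theta$. Convexity of $I_u$ gives

$$\max_WD(v_s\|u)\le R'+s\max_UD(0\|u)<R$$

for small $s$. Thus $W$ is not masking.

The mixtures $\int L_u\,w(du)$ over $W$ therefore form a weakly compact convex subset of $L^1(P_0)$ that excludes the constant $1$. By separation, there is a bounded $h$ with $E_0h=0$ and $\min_WE_uh>0$. Take $\lambda^\circ=1+\epsilon h$ with $\epsilon>0$ small. ∎

Fix $a\ge0$. We say that a model $\lambda$ *covers* the pair $(t,u)\in\mathbb R^d\times U$ if at least one of the following holds:

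- (i) $E_u\log\lambda>0$;
- (ii) $E_u\lambda^r>1$ for some $r$ with $0<r<cI_u(t)+a$.

**Lemma 5.** Suppose that for each $t\in\mathbb R^d$ there is a model $\lambda_t$, bounded away from zero, that covers $\{t\}\times U$.

(a) If $a>0$, then $J(A,m)=O(A^a)$.

(b) If $a=0$, $\gamma>0$, and $E_v\log\lambda_{\mu(v)}>D_v/\gamma$ for all $v\in U$, then $\limsup J(A,m)\le\gamma$.

*Proof.* The maps $u\mapsto E_u\log\lambda_t$ and $u\mapsto E_u\lambda_t^r$ are lower semicontinuous, being increasing limits of their continuous truncated versions. The set of pairs covered by $\lambda_t$ is therefore open. Since $U$ is compact, this set contains $B_t\times U$ for some closed ball $B_t$ around $t$. In case (b), shrink $B_t$ so that

$$E_u\log\lambda_t>D_u/\gamma\quad\text{whenever }u\in U\text{ and }\mu(u)\in B_t.\tag{5}$$

For $t\notin\mu(U)$, do this by making $B_t$ disjoint from $\mu(U)$.

Choose $b$ so that $cI_u(t)>1$ on $F_0=\{|t|\ge b\}$ for all $u\in U$. Then $F_0$ misses $\mu(U)$, and $H$ covers $F_0\times U$. Cover $\{|t|\le b\}$ by finitely many of the balls, say $F_1,\dots,F_k$. The learner outputs the model attached to the first cell $F_j$ that contains $\bar T$.

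By compactness and Lemma 1, it suffices to bound $\mathbb E_{u_A}N^C_{u_A}(\hat\lambda,A)$ along sequences $u_A\to u$. Fix a cell, and let $t$ minimize $I_u$ on it. If its model covers $(t,u)$ through (i), Lemma 2(a) bounds the mean stopping time by $O(\log A)$. If it does so through (ii), the hypothesis of Lemma 2(b) holds near $u$ with fixed $M$ and $\delta$. The mean stopping time is then $O(A^r)$ with $r<cI_u(t)+a$.

When $a>0$, (2) shows that every cell contributes $o(A^a)$, which proves (a). When $a=0$, a cell that does not contain $\mu(u)$ has $I_u(t)>0$ and contributes $o(1)$. On the remaining cells, (5) and Lemma 2(a) bound the mean stopping time by $(\gamma+o(1))(\log A)/D_u$. This proves (b). ∎

**Lemma 6.** Suppose that a sequence of learners satisfies $\sup_U\mathbb E_uN^S_u(\hat\lambda,A)\le A^{a+o(1)}$. Let $v\in\Theta$ and $\epsilon>0$, and let $W_A\subset U$ be nonrandom sets with at most $A^{o(1)}$ elements. Then, with $\mathbb P_v$-probability tending to one,

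$$N^S_u(\hat\lambda,A)\le A^{a+cD(v\|u)+\epsilon}\quad\text{for all }u\in W_A.$$

*Proof.* The event $|\bar T-\mu(v)|\le m^{-1/3}$ has $\mathbb P_v$-probability tending to one. On it,

$$\frac{d\mathbb P_v}{d\mathbb P_u}=e^{m[D(v\|u)+(v-u)\cdot(\bar T-\mu(v))]}\le A^{cD(v\|u)+o(1)},$$

uniformly on $U$. By Markov's inequality under $\mathbb P_u$, the part of this event on which a given $u$ violates the claim has $\mathbb P_v$-probability at most $A^{-\epsilon+o(1)}$. A union bound over $W_A$ completes the proof. ∎

### A. The Case $c>c_0$

For $v\in U$, let $V_c(v)=\{u\in U:0<cD(v\|u)<\sigma(u)\}$. Define

$$G_c(v)=\sup\Big\{E_v\log\lambda:\ \lambda\text{ a model},\ \ E_u\lambda^{cD(v\|u)}\ge1\ \text{ for all }u\in V_c(v)\Big\}\tag{6}$$

and

$$\Gamma(c)=\sup_{v\in U}\frac{D_v}{G_c(v)}.$$

All exponents in (6) are below one, so it is a convex program. Jensen's inequality shows that $G_c$ is nondecreasing in $c$. Hence $\Gamma$ is nonincreasing, and $\Gamma\ge1$.

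The program has a simple reading. Under $P_u$, a training set that looks like $P_v$ has probability about $A^{-cD(v\|u)}$, so a delay of $A^{cD(v\|u)}$ is affordable. The constraint enforces this budget. It is dropped once the exponent reaches $\sigma(u)$, because an arbitrarily small admixture of $H$ already limits the delay to $A^{\sigma(u)+o(1)}$.

**Theorem 1.** If $c>c_0$, then

$$\Gamma(c+)\le\liminf J(A,m)\le\limsup J(A,m)\le\Gamma(c-)<\infty.$$

In particular, $J(A,m)\to\Gamma(c)$ for all but countably many $c>c_0$. The first inequality holds for every $c>0$.

*Proof.* *1) Finiteness.* Let $c'>c_0$ and $v\in U$. Apply Lemma 4(b) with $t=\mu(v)$ and $1/c'<R'<R$. For $v'\in U$ near $v$, the set $W$ contains $v'$ and $V_{c'}(v')$. By Jensen's inequality, $\lambda^\circ$ is feasible for $G_{c'}(v')$, so $G_{c'}(v')\ge\delta$. Compactness gives $\Gamma(c')<\infty$.

*2) Upper bound.* Fix $c'\in(c_0,c)$ and $\gamma>\Gamma(c')$. We verify the hypotheses of Lemma 5(b). For each $t$, take $\lambda^\circ$, $\delta$ and $W$ from Lemma 4(b) with $R'=1/c'$.

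If $t\notin\mu(U)$, put

$$\lambda_t=(1-\eta)\lambda^\circ+\eta H.\tag{7}$$

For small $\eta>0$, condition (i) holds on $W$. Outside $W$ we have $cI_u(t)>1$, so (ii) holds by Lemma 4(a).

If $t=\mu(v)$ with $v\in U$, choose $\lambda^*$ feasible for $G_{c'}(v)$ with $E_v\log\lambda^*>D_v/\gamma$. Put

$$\lambda_t=(1-\eta)\big[(1-\epsilon)\lambda^*+\epsilon\lambda^\circ\big]+\eta H.$$

By concavity of the logarithm, we can choose $\epsilon>0$ and then $\eta>0$ so small that

$$E_v\log\lambda_t>D_v/\gamma\qquad\text{and}\qquad(1-\eta)(1+\epsilon\delta)>1.$$

In particular, $(t,v)$ is covered. For $u\ne v$, let $r=c'D(v\|u)$, so that $0<r<cI_u(t)$. If $r\ge\sigma(u)$, then (ii) holds with any exponent in $(r,cI_u(t))$, by Lemma 4(a). If $r<\sigma(u)$, then $E_u(\lambda^*)^r\ge1$. Also $u\in W$, so $E_u(\lambda^\circ)^r\ge1+r\delta$. Concavity of $z\mapsto z^r$ now gives

$$E_u\lambda_t^r\ge(1-\eta)^r(1+\epsilon r\delta)\ge\big[(1-\eta)(1+\epsilon\delta)\big]^r>1.$$

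Lemma 5(b) yields $\limsup J\le\gamma$. Let $\gamma\downarrow\Gamma(c')$ and then $c'\uparrow c$.

*3) Lower bound.* Let $\liminf J<\gamma<\infty$. By Lemma 1, along some sequence of thresholds there are learners with

$$\mathbb E_uN^S_u(\hat\lambda,A)\le(\gamma+o(1))(\log A)/D_u,$$

uniformly on $U$. Fix $v\in U$ and $c'>c$. Put $r(u)=c'D(v\|u)$, and let $u_1,u_2,\dots$ be dense in $V_{c'}(v)$. If that set is empty, omit the constraints below.

Fix $j$. By Lemma 6 with $a=0$, with $\mathbb P_v$-probability tending to one we have $N^S_{u_i}(\hat\lambda,A)<A^{r(u_i)}/3$ for all $i\le j$. On this event, Lemma 3(a) gives $E_{u_i}\hat\lambda^{r(u_i)}\ge1$. The event contains an outcome at which $N^S_v(\hat\lambda,A)$ is at most its mean divided by the probability of the event. We can therefore select thresholds $A_j\to\infty$ and nonrandom models $\lambda_j$ such that

$$E_{u_i}\lambda_j^{r(u_i)}\ge1\quad(i\le j),\qquad\limsup_j\frac{N^S_v(\lambda_j,A_j)}{\log A_j}\le\frac{\gamma}{D_v}.$$

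Lemma 3(c) gives $\liminf_jE_v\log(\lambda_j+\eta)\ge D_v/\gamma$ for every $\eta>0$.

Komlós' theorem [24] states that a sequence bounded in $L^1$ has a subsequence whose Cesàro means converge almost surely. Let $\bar\lambda_n\to\lambda$ be such means under $P_0$. By Fatou's lemma, $\lambda$ is a model. By concavity,

$$\liminf_nE_{u_i}\bar\lambda_n^{r(u_i)}\ge1,\qquad\liminf_nE_v\log(\bar\lambda_n+\eta)\ge D_v/\gamma.$$

The first integrands are uniformly integrable, by (1) with an exponent between $r(u_i)$ and $\sigma(u_i)$. The second are uniformly integrable by (1) and the lower bound $\log\eta$. Both inequalities thus pass to $\lambda$. Letting $\eta\downarrow0$ gives $E_v\log\lambda\ge D_v/\gamma$.

It remains to extend the constraints from the points $u_i$ to all of $V_{c'}(v)$. Young's inequality gives

$$L_u\lambda^{r(u)}\le L_u^{1/(1-r(u))}+\lambda.$$

Both sides are pointwise continuous in $u\in V_{c'}(v)$, and the $P_0$-integral of the right side is finite and continuous there. By generalized dominated convergence, $u\mapsto E_u\lambda^{r(u)}$ is continuous. Hence $\lambda$ is feasible, and $G_{c'}(v)\ge D_v/\gamma$. Since $v$ was arbitrary, $\Gamma(c')\le\gamma$. Let $c'\downarrow c$ and $\gamma\downarrow\liminf J$. ∎

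### B. The Case $c<c_0$

Every model is slow under some member of a masking set. To apply Lemma 6, we must find such a member in a short list that does not depend on the model.

**Lemma 7.** Let $W$ be masking. For large $A$, there is a set $W_A\subset W$ with $O((\log A)^d)$ elements such that every model $\lambda$ satisfies $\max_{u\in W_A}N^S_u(\lambda,A)\ge A/3$.

*Proof.* Let $w$ be a probability measure on $W$ with $\int L_u\,w(du)=1$ almost surely. Some exponential moment of $|T|$ is bounded uniformly on $U$. Hence, for a suitable $b$, the set $B=\{|T|\le b\log A\}$ satisfies $P_u(B^c)\le A^{-3}$ for all $u\in U$.

On $B$ we have $|u\cdot T|=O(\log A)$. If $n$ is a sufficiently large multiple of $\lceil\log A\rceil$, Taylor's theorem gives

$$\Big|L_u-e^{-\psi(u)}\sum_{k\le n}\frac{(u\cdot T)^k}{k!}\Big|\le A^{-3}\quad\text{on }B.$$

As a function of $u$, the approximation is a linear combination of at most $(n+1)^d$ functions $e^{-\psi(u)}u^\alpha$, where $\alpha$ is a multi-index. By Carathéodory's theorem, some probability measure $w'$ on a set $W_A\subset W$ of at most $(n+1)^d+1$ points gives these functions the same integrals as $w$. Thus $\int L_u\,w'(du)\le1+2A^{-3}$ almost surely on $B$, and

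$$\int E_u(\lambda\wedge A)\,w'(du)\le1+2A^{-3}+A^{-2}\le1+A^{-1}.$$

Some $u\in W_A$ therefore satisfies the hypothesis of Lemma 3(a) with $r=1$. ∎

**Theorem 2.** If $c<c_0$, then $J(A,m)=A^{1-c/c_0+o(1)}$.

*Proof.* Let $0<R'<R$ and $a=1-cR'>0$. For every $t$, use the model (7), with $\lambda^\circ$ taken from Lemma 4(b) at level $R'$. If $I_u(t)\le R'$, then (i) holds. Otherwise $cI_u(t)+a>1$, and (ii) holds. Lemma 5(a) gives $J=O(A^{1-cR'})$. Letting $R'\uparrow R$ proves the upper bound.

Conversely, suppose that $J\le A^a$ along a sequence, with $0\le a<1-cR$. By (4), there are a masking set $W$, a point $v\in\Theta$ and $\epsilon>0$ such that

$$a+c\max_WD(v\|u)+\epsilon<1.$$

Take $W_A$ from Lemma 7. For large $A$, Lemmas 1 and 6 produce a model with $N^S_u(\lambda,A)<A/3$ for all $u\in W_A$. This contradicts Lemma 7. ∎

### C. The Critical Training Size

Let $\kappa(v,u)=\inf\{r>0:E_uL_v^r\ge1\}$, the Cramér exponent of the model $L_v$ under $P_u$. Define

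$$c_1=\sup_{u,v\in U,\ u\ne v}\frac{\kappa(v,u)\wedge\sigma(u)}{D(v\|u)},\qquad c^*=\max(c_0,c_1),\tag{8}$$

with $c_1=0$ if $U$ is a single point.

**Theorem 3.** If $c>c^*$, then $J(A,m)\to1$. If $c<c^*$, then $\liminf J(A,m)>1$. Moreover,

$$c_1\le1/D_{\min},$$

and the constant $1$ in this bound is best possible.

*Proof.* We first show that $G_c(v)=D_v$ if and only if $L_v$ is feasible in (6). One direction is immediate. For the other, take feasible models $\lambda_j$ with $E_v\log\lambda_j\to D_v$, scaled up so that $E_0\lambda_j=1$. Pinsker's inequality gives $\lambda_j\to L_v$ in $L^1(P_0)$. For $0<r<\sigma(u)$, (1) gives

$$E_u|\lambda_j^r-L_v^r|\le E_u|\lambda_j-L_v|^r\to0,$$

so $L_v$ is feasible.

For $0<r<\sigma(u)$, Jensen's inequality and continuity in $r$ show that $E_uL_v^r\ge1$ exactly when $r\ge\kappa(v,u)$. Thus $L_v$ is feasible exactly when $cD(v\|u)\ge\kappa(v,u)\wedge\sigma(u)$ for every $u\ne v$. Therefore $\Gamma(c)=1$ if and only if $c\ge c_1$. The first two claims now follow from Theorems 1 and 2.

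If $0<r<\kappa(v,u)$, Jensen's inequality under $P_v$ gives

$$0>\log E_uL_v^r=\log E_v\big[L_v^rL_u/L_v\big]\ge rD_v-D(v\|u).$$

Hence $\kappa(v,u)\le D(v\|u)/D_v$, and $c_1\le1/D_{\min}$.

For sharpness, let $P_0$, $P_u$ and $P_v$ be Bernoulli with means $1/2$, $1-\epsilon$ and $1-\epsilon'$, and let $U=\{u,v\}$. As $\epsilon'\to0$, we have $E_uL_v^r\to(1-\epsilon)2^r$ for each $r>0$. Thus $\kappa(v,u)\to-\log_2(1-\epsilon)$, while $D(v\|u)\to-\log(1-\epsilon)$. Their ratio tends to $1/\log2$. Letting $\epsilon\to0$ then gives $D_{\min}\to\log2$. ∎

When no mixture of post-change laws equals $P_0$, Theorem 3 gives a dimension-free rule. For any $\epsilon>0$, a training set $1+\epsilon$ times as long as the largest optimal delay $(\log A)/D_{\min}$ is asymptotically enough.

Below $c^*$, every learner loses at least a constant multiple of $\log A$ for some $u$. The last theorem shows that the loss can drop to a constant as soon as $c$ exceeds $c^*$.

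**Theorem 4.** If $\Theta=\mathbb R^d$ and $c>c^*$, there is a learner with

$$\mathrm{ADD}_u\le\frac{\log A}{D_u}+O(1),\quad\text{uniformly in }u\in U.$$

*Proof.* Let $\hat v\in U$ be a measurable minimizer of $|\mu(\hat v)-\bar T|$, and put

$$\lambda^\sharp=(1-1/m)L_{\hat v}+H/m.$$

For $u\in U$ we have $|\mu(\hat v)-\mu(u)|\le2|\bar T-\mu(u)|$. Also, $D(u\|\hat v)$ is the Bregman divergence of $\psi^*$ between $\mu(u)$ and $\mu(\hat v)$, and $\psi^*$ has bounded Hessian on the convex hull of $\mu(U)$. Therefore

$$\sup_U\mathbb E_uD(u\|\hat v)=O(1/m).\tag{9}$$

We modify the construction in Lemma 5, with $a=0$. Keep $F_0$. For $t\notin\mu(U)$, keep the models (7) and their balls, which miss $\mu(U)$. Near each $t=\mu(v)$ with $v\in U$, use $\lambda^\sharp$ on a ball chosen as follows.

Since $c>c_1$ and $\sigma\equiv1$, each pair $(\mu(v),u)$ is either covered by $L_v$ or satisfies

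- (iii) $cI_u(t)>1$.

Here we use that $E_uL_v^r>1$ for $r>\kappa(v,u)$, because $L_v$ is not constant.

The models $\ell_\epsilon=(1-\epsilon)\inf_{|v'-v|\le\epsilon}L_{v'}$ increase to $L_v$ as $\epsilon\downarrow0$. Their drifts are continuous in $u$, since $|\log\ell_\epsilon|=O(1+|T|)$. The pairs that are covered by $\ell_\epsilon$ or satisfy (iii) thus form increasing open sets whose union contains $\{\mu(v)\}\times U$. By compactness, one of these sets contains $B\times U$ for a closed ball $B$ around $\mu(v)$. Shrink $B$ so that $\bar T\in B$ implies $|\hat v-v|\le\epsilon$. Then $\lambda^\sharp\ge\ell_\epsilon$ whenever $\bar T\in B$ and $m\ge1/\epsilon$.

Take a finite subcover, and let $u_A\to u$ as before. By Lemma 4(a),

$$N^C_{u_A}(\lambda^\sharp,A)\le1/P_{u_A}(H\ge mA)\le A^{1+o(1)}.$$

This handles (iii), and domination of $\ell_\epsilon$ handles (i) and (ii). Hence the cells that do not contain $\mu(u)$ again contribute $o(1)$.

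If a cell contains $\mu(u)$, the pair $(\mu(u),u)$ can only satisfy (i), because $I_u(\mu(u))=0$. On that cell, the drift $g$ of $\lambda^\sharp$ under $P_{u_A}$ is eventually at least some $g_0>0$. It is also at least $D_{u_A}-D(u_A\|\hat v)-2/m$. Hence

$$\frac1g\le\frac1{D_{u_A}}+\frac{D(u_A\|\hat v)+2/m}{g_0D_{\min}}.$$

By Lemma 2(a) and (9), these cells contribute at most $(\log A)/D_{u_A}+O(1)$ in total. Lemma 1 completes the proof. ∎

## V. Numerical Results

The values in this section are exact evaluations of (4) and (8); no simulation is involved. The table lists the results, and the derivations follow. Here $\varphi=(1+\sqrt5)/2$.

| Change | $c_0$ | $c^*$ |
|---|---|---|
| Gaussian mean, $\delta\le u\le M$, with $M\ge\varphi^2\delta$ | $0$ | $\varphi^{-5}/D_{\min}\approx0.090/D_{\min}$ |
| Gaussian mean, $\delta\le\lvert u\rvert\le M$, $d=1$ | $0$ | $1/(4D_{\min})$ |
| Gaussian mean, $\delta\le\lvert u\rvert\le M$, $d\ge2$ | $0$ | $1/(2D_{\min})$ |
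| Gaussian correlation, $0\to\pm1/2$ | $0$ | $1$ |
| Bernoulli mean, $1/2\to1/4$ or $3/4$ | $2/\log(4/3)$ | $2/\log(4/3)\approx6.95$ |

*Gaussian mean.* Let $P_u=N(u,I_d)$, so that $\sigma\equiv1$ and $D_{\min}=\delta^2/2$. No set is masking, because $E_u|x|^2>E_0|x|^2$. Direct integration gives

$$\kappa(v,u)=\big(1-2u\cdot v/|v|^2\big)^+.$$

For scalars $v=zu$ with $z>0$, the ratio in (8) is $(z-2)^+/[z(z-1)^2D_u]$. It is largest at $z=\varphi^2$, where it equals $\varphi^{-5}/D_u$. This gives the first row. For scalars of opposite sign, $\kappa>1$ and $D(v\|u)\ge4D_{\min}$, with equality at $\pm\delta$. This gives the second row.

In any dimension, $\kappa>0$ implies $|v-u|^2=|u|^2+\kappa|v|^2$. The ratio in (8) is then at most $(\kappa\wedge1)/[(1+\kappa)D_{\min}]\le1/(2D_{\min})$. Orthogonal vectors of length $\delta$ attain this bound, which gives the third row.

Maximum likelihood is far from optimal in the second row. Under $u=\delta$, the estimate over $U$ equals $-\delta$ with probability $A^{-cD_{\min}+o(1)}$, and $\kappa(-\delta,\delta)=3$. By Lemmas 1 and 3(b), the resulting ADD is at least $A^{3-cD_{\min}-o(1)}$. It is thus polynomially large for every $c<3/D_{\min}=12c^*$.

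*Gaussian correlation.* The example of [1] is a standard bivariate Gaussian whose correlation changes from $0$ to $\rho=1/2$. Suppose that the sign of $\rho$ must be learned, and let $u$ and $v$ denote the two alternatives. Take $T=(\xi_1^2,\xi_2^2,\xi_1\xi_2)$, where $\xi_1,\xi_2$ are the coordinates of an observation.

No set is masking, because $E\xi_1^2\xi_2^2=1+2\rho^2$. The precision matrix at the parameter $su$ has eigenvalues $1-s/3$ and $1+s$, so $\sigma(u)=2/3$. Also, $D(v\|u)=2/3$ and

$$E_uL_v^r=(4/3)^{r/2}\big[(1+3r/2)(1-r/6)\big]^{-1/2}\qquad(0<r<6).$$

This is below one at $r=3$, so $\kappa(v,u)>3$ and $c^*=1$. The critical training size is therefore exactly $\log A$. Maximum likelihood picks the wrong sign with error exponent $\frac12\log\frac43$, the Chernoff information between the alternatives. By Lemmas 1 and 3(b), its ADD is polynomially large for every $c<6/\log\frac43$, which is more than twenty times $c^*$.

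*Bernoulli mean.* Here $U$ itself is masking. By convexity and symmetry, the best center in (4) is $v=0$, so $R=\frac12\log\frac43$. Also, $c_1\le2/\log3<c_0$, so the middle regime is empty. As $c$ crosses $c_0$, Theorems 2 and 4 show that the best ADD falls from a power of $A$ to at most $(\log A)/D_u+O(1)$.

## VI. Conclusions

We have determined the cost of learning the post-change model of the CUSUM and SR procedures from $c\log A$ samples. The ARL and PFA guarantees hold for every training set. The best worst-case ADD is polynomial in $A$ below $c_0$, exceeds the known-model delay by the factor $\Gamma(c)$ between $c_0$ and $c^*$, and matches that delay to first order above $c^*$. The learners that attain these limits mix the fitted model with a heavy-tailed component and hedge when the training set is ambiguous. They can need an order of magnitude fewer samples than maximum likelihood.

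The lower bounds cover every learner, but they concern one frozen model run at the standard threshold $A$. They do not apply to detectors that keep learning during monitoring or that recalibrate the threshold for each learned model. The exact behavior at $c=c_0$ and at the jumps of $\Gamma$ remains open.
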